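\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\db}{\bar\partial}

\begin{document}

\title{Low-lying spectrum of the eigenvector overlap matrix of a complex Ginibre matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalues $\omega_1\le\dots\le\omega_N$ of the matrix of overlaps between left and right eigenvectors of a single $N\times N$ complex Ginibre matrix. We prove that $\omega_k/k$ converges in probability to $[1+\log\frac{1-a}{1-2a}]^{-1}$ when $k\to\infty$ and $\log k/\log N\to a<1/2$. This law comes from an explicit asymptotic diagonalization. For $(p+1)(q+1)\le N^b$ with $b<1/2$, the Zernike polynomial $Z_{pq}$ evaluated at the Ginibre eigenvalues is an approximate eigenvector of the transposed overlap matrix, in the sense that its spectral measure concentrates. The level is $p+1$ for $q=0$ and $(p+1)q\log[N/(p+q)^2]$ for $q\ge1$. For all $k\le N/2$ we obtain the weaker estimate $\omega_k=kN^{o(1)}$ with probability tending to one. The main tool is a lower bound on the whole overlap matrix by a truncation of its conditional mean.
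\end{abstract}

\maketitle

\section{Introduction}

The non-orthogonality of eigenvectors governs the response of a non-Hermitian matrix to perturbations. It appears in numerical analysis~\cite{te}, in the theory of open cavities~\cite{fspb,fs} and in matrix diffusion~\cite{bgntw}. Chalker and Mehlig encoded it in the overlap matrix $O$ and computed the mean entries of $O$ for the Ginibre ensemble~\cite{cm,mc}. Much more is now known about mean overlaps~\cite{jnnpz,bnst,nt,attz,bou}, about distributions and correlations of a few entries~\cite{bd,f,cr}, and about the size and universality of individual entries~\cite{cehs,cex,os,cxr}. In the infinite-dimensional limit, invariant subspaces of the circular operator can meet at angle zero~\cite{dk}.

These results do not determine the spectrum of $O$. The spectrum has a direct meaning. Up to normalization, $O$ is the covariance matrix of the first-order eigenvalue shifts under white noise. Its eigenvectors are therefore the collective modes in which the eigenvalues move, and its eigenvalues are the variances of these modes. The diagonal entries are of order $N$ in the bulk, so small eigenvalues arise only through strong cancellations among dependent entries.

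Our starting point is the work of Burda, Spisak and Vivo~\cite{bsv}. They conjectured that $\EE\Tr O/N=1+m(N-1)/2$ for a product of $m$ Ginibre matrices, and proved this for $m=1$. In that case the formula reads
\begin{equation}\label{trace}
\EE\Tr O=1+2+\dots+N ,
\end{equation}
and one may ask to what extent the terms of this sum are the eigenvalues. We answer the question for the lowest $N^a$ eigenvalues, $a<1/2$, of a single complex Ginibre matrix. The integers form one family of levels. There is a second family, larger by a factor of order $\log N$, which belongs to a differential operator whose coefficient is the limiting overlap density. The two families contribute at the same order as soon as $a>0$.

In the first part of the paper we use the Schur decomposition to bound $O$ from below by a matrix that depends only on the eigenvalues. In the second part we take the large $N$ limit of this bound, match it with an upper bound, and count the levels.

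\section{Definitions}

Let $X$ be an $N\times N$ matrix with independent centered complex Gaussian entries of variance $1/N$. Denote its eigenvalues by $\lambda_i$ and its spectral projectors by $P_i=|R_i\rangle\langle L_i|$. The overlap matrix is
\begin{equation}
O_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle=\Tr P_iP_j^\dagger .
\end{equation}
It is Hermitian, with eigenvalues $\omega_1\le\dots\le\omega_N$. For a function $f$ with values $f_i=f(\lambda_i)$ put $f(X)=\sum_if_iP_i$ and
\begin{equation}
Q(f)=\frac1N\Tr f(X)f(X)^\dagger=\frac1N\sum_{ij}f_iO_{ij}\bar f_j .
\end{equation}
This is the quadratic form of $O^T$ on $L^2(\mu_N)$, where $\mu_N=N^{-1}\sum_i\delta_{\lambda_i}$. Schur's inequality gives $Q(f)\ge\|f\|^2$.

We write $dA=d^2z/\pi$, and $\mu$ for the restriction of $dA$ to the unit disk $\DD$. The function $h(z)=(1-|z|^2)_+$ is $\pi$ times the limiting overlap density~\cite{cm,jnnpz}. The Zernike polynomials $Z_{pq}$, $p,q\ge0$, form the orthonormal basis of $L^2(\mu)$ in which $Z_{pq}$ is a combination of the monomials $z^{p-j}\bar z^{q-j}$, $j\ge0$~\cite{k}. They diagonalize
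\begin{equation}\label{L}
\mathcal L=-\partial\,h\,\db ,\qquad \mathcal LZ_{pq}=(p+1)q\,Z_{pq}.
\end{equation}
We put $M_{pq}=(p+1)(q+1)$ and define the levels
\begin{equation}\label{levels}
E_{p0}=p+1,\qquad E_{pq}=(p+1)q\,\log\frac{N}{(p+q)^2}\quad(q\ge1).
\end{equation}
The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $N$. The letter $c$ denotes a small positive exponent which may change from line to line and may depend on the parameter $\epsilon$ used below.

\section{Results}

\begin{theorem}\label{weyl}
Let $k=k_N\to\infty$ and $\log k/\log N\to a\in[0,1/2)$. Then, in probability,
\begin{equation}
\frac{\omega_k}{k}\longrightarrow\left[1+\log\frac{1-a}{1-2a}\right]^{-1}.
\end{equation}
\end{theorem}

In this range the guess $\omega_k\sim k$ suggested by Eq.~\eqref{trace} is thus correct precisely when $k=N^{o(1)}$. The limit tends to zero as $a\to1/2$.

\begin{theorem}\label{modes}
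Fix $b<1/2$ and $\eta>0$, and let $p,q$ depend on $N$ with $M_{pq}\le N^b$. The vector $(Z_{pq}(\lambda_i))_i$ has $L^2(\mu_N)$ norm tending to one in probability. Its projection on the eigenvectors of $O^T$ with $|\omega_k/E_{pq}-1|>\eta$ tends to zero in probability.
\end{theorem}

In particular, $O^T/\log N$ converges to $\mathcal L$ in the following sense. For every fixed polynomial $f(z,\bar z)$ and bounded continuous $\Phi$, the difference $\Phi(O^T/\log N)f-\Phi(\mathcal L)f$ tends to zero in $L^2(\mu_N)$, in probability.

\begin{theorem}\label{all}
For every $\eta>0$, with probability tending to one, $N^{-\eta}k\le\omega_k\le N^{\eta}k$ for all $k\le N/2$.
\end{theorem}

The three theorems are proved in Sec.~\ref{sec:count}.

\section{The overlap matrix for finite $N$}

For a set $J$ of eigenvalues, let $X_J$ be the restriction of $X$ to the span of their right eigenvectors. Conditionally on the eigenvalues, $X_J$ is unitarily equivalent to an upper triangular matrix with independent complex Gaussian entries $T_{ij}$ of variance $1/N$ above the diagonal. The diagonal can be put in any prescribed order~\cite{mc,hkpv}.

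The entries of a function of a triangular matrix are sums over increasing paths $S=\{i_1<\dots<i_s\}$ of the terms $f[S]\,T_{i_1i_2}\cdots T_{i_{s-1}i_s}$ (Ref.~\cite{hi}, Theorem 4.11). Here
\begin{equation}\label{dd}
f[S]=\sum_{i\in S}f_i\prod_{k\in S\setminus\{i\}}\frac1{\lambda_i-\lambda_k}
\end{equation}
is the divided difference. Different paths are orthogonal, so
\begin{equation}\label{mean}
\EE[Q(f)\,|\,\lambda]=\sum_{S\neq\emptyset}N^{-|S|}|f[S]|^2 .
\end{equation}
This is the conditional mean of Refs.~\cite{cm,mc} written as a sum of squares. If $f$ is smooth with compact support and $g=\db f$, then $f[S]=-\int g(z)\prod_{k\in S}(z-\lambda_k)^{-1}dA$ and $\int g\,dA=0$. Hence
\begin{equation}\label{meanK}
\EE[Q(f)\,|\,\lambda]=\iint g(z)\overline{g(w)}K_N(z,w)\,dA\,dA,\qquad
K_N(z,w)=\prod_k\left(1+\frac1{N(z-\lambda_k)(\bar w-\bar\lambda_k)}\right).
\end{equation}

An average for fixed $f$ cannot exclude small eigenvalues, because the minimizing $f$ depends on $T$. The next proposition shows that the terms of Eq.~\eqref{mean} without very close eigenvalues survive for every choice of $f$.

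\begin{proposition}\label{quenched}
For every small $\epsilon>0$ there is $\gamma>0$ such that, with probability tending to one,
\begin{equation}\label{lower}
Q(f)\ge\sum_{S\ne\emptyset}\vartheta(S)N^{-|S|}|f[S]|^2\qquad\text{for all } f .
\end{equation}
Here $\vartheta(S)=(1-|S|N^{-\gamma})_+$ if all distances between eigenvalues in $S$ are at least $r=N^{-1/2+\epsilon}$, and $\vartheta(S)=0$ otherwise.
\end{proposition}

We need a few properties of the eigenvalues, which are proved in Appendix~\ref{appA}. Put $u_{ik}=1/(N|\lambda_i-\lambda_k|^2)$ and $n_0=N^{\epsilon_0}$, with $\epsilon_0>0$ small and fixed. Call $k\neq i$ \emph{near} $i$ if $u_{ik}>1/n_0$. Call $i$ \emph{bad} if $\prod_{k\text{ near }i}(1+u_{ik})>n_0^{10}$, and \emph{good} otherwise.

\begin{lemma}\label{points}
The following hold with probability tending to one.

(E1) The disk has a partition into sets $C_i$ with $\mu(C_i)=1/N$ and $|z-\lambda_i|\le\Delta=N^{-1/2}\log^3N$ for $z\in C_i$.

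(E2) Every square of side $\ell$ with $n=N\ell^2\ge n_0^3$ contains $O(n/n_0)$ bad eigenvalues.

(E3) The eigenvalues can be given three colors so that, for every $i$, every $n\ge n_0$ and every color, the sum of $u_{ik}$ over $k$ of that color with $1/n\le u_{ik}\le1/n_0$ is at most $\frac13\log n+O(1)$.
\end{lemma}

\section{Removing the average}

In this section we prove Proposition~\ref{quenched}. We condition on eigenvalues and colors satisfying Lemma~\ref{points}. The idea is to assemble the triangular matrix from blocks with separated spectra, and to show that every off-diagonal block may be replaced by its average, uniformly in $f$.

Choose $\epsilon_3<\epsilon$, and then $\epsilon_2,\epsilon_1,\epsilon_0$ so that $\epsilon_2/\epsilon_3$, $\epsilon_1/\epsilon_2$ and $\sqrt{\epsilon_0}/\epsilon_1$ are smaller than a suitable absolute constant. Finally put $\delta=N^{-2\gamma}$, with $\gamma/\epsilon_0$ sufficiently small.

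Fix a shift $\zeta\in[-2,2]^2$ and halve the square $\zeta+[-4,4]^2$ repeatedly, alternating the two directions. A resulting box of area $\ell^2$ has \emph{size} $n=N\ell^2$ and diameter less than $2\ell$. Let $n_j$, $j=1,2,3$, be box sizes within a factor two of $N^{\epsilon_j}$. For every box of size at least $n_1$, delete the eigenvalues within distance $\delta\ell$ of its boundary. By (E1), such a box contains $O(n)$ eigenvalues.

For a set $J$ put $Q_J(f)=\|f(X_J)\|_{\rm HS}^2$, so that $NQ\ge Q_J\ge Q_{J'}$ for $J'\subset J$. Let $\Gamma$ be a standard Gaussian element of the Euclidean space of all matrices $f(X_J)$, and let $W(J)=\EE_\Gamma\|\Gamma\|$ be its mean operator norm. Suppose that $J$ consists of the retained eigenvalues with $j$ prescribed colors in a box of size $n\ge n_j$. We consider the statements
\begin{align}
&(A_j)\qquad W(J)^2\lesssim n/(\delta^2n_0),\\
&(B_j)\qquad Q_J(f)\ge\sum_{S}\theta^{|S|}N^{1-|S|}|f[S]|^2\quad\text{for all }f .
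\end{align}
Here $\theta=1-\delta$, and $S$ runs over the non-empty subsets of $J$ with at most one point in each box of size $n_j$. We prove them in the order $A_1,B_1,A_2,B_2,A_3,B_3$. Every random estimate used below fails with probability at most $N^{-30}$. After union bounds over eigenvalues, pairs and boxes, the total is at most $N^{-10}$.

\emph{Step 1: separated spectra.} Let a box be halved into two boxes of area $\ell^2$ and size at least $n_1$, containing sets $J_1,J_2$ of retained eigenvalues. The triangular form for $J=J_1\cup J_2$ is
\begin{equation}
X_J=\begin{pmatrix}X_1&T\\0&X_2\end{pmatrix},
\end{equation}
with independent blocks. The blocks $X_1,X_2$ have the laws of $X_{J_1},X_{J_2}$. We claim that the operator $\mathcal AY=X_1Y-YX_2$ satisfies
\begin{equation}\label{sylv}
\|\mathcal A^{-1}\|\le\delta^{-C}/\ell
\end{equation}
in the Hilbert--Schmidt norm, with an absolute constant $C$.

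Take $z$ on the boundary of the first box, and order the eigenvalues of either block by increasing distance from $z$. Split each shell $s\le|\lambda-z|<2s$, $s=2^i\delta\ell$, into $O(1)$ groups of at most $c_0Ns^2$ eigenvalues, where $c_0$ is a small constant. There are $O(\log\delta^{-1})$ groups. By the standard norm bound for Gaussian matrices, the strictly triangular part within a group has norm at most $s/2$, and the block joining it to all earlier groups has norm $O(s)$. The exceptional probability is exponentially small in $Ns^2$. Adding the group therefore changes the resolvent norm from $G$ to at most $CG+2/s$. Both resolvents are thus bounded by $\delta^{-C}/\ell$. A net and the resolvent identity make this uniform in $z$. Now Eq.~\eqref{sylv} follows from $\mathcal A^{-1}Y=(2\pi i)^{-1}\oint(z-X_1)^{-1}Y(z-X_2)^{-1}dz$.

\emph{Step 2: $A_j$ implies $B_j$.} Write $F_1=f(X_1)$ and $F_2=f(X_2)$. The off-diagonal block of $f(X_J)$ is $F_{12}=\mathcal A^{-1}(F_1T-TF_2)$. In terms of the spectral projectors of the two blocks it equals $\sum_{i,k}f[\{i,k\}]P_i^{(1)}TP_k^{(2)}$. Averaging over $T$ gives
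\begin{equation}\label{merge}
\EE_TQ_J(f)=Q_1(f)+Q_2(f)+\frac1N(Q_1\otimes Q_2)\big(f[\{\cdot,\cdot\}]\big),
\end{equation}
where $Q_1,Q_2$ are the forms of the blocks.

We use Theorem 3.1 of Krahmer, Mendelson and Rauhut~\cite{kmr} in the following form. Let $\mathcal M$ be a symmetric set of linear maps with Hilbert--Schmidt norms at most $d_F$. Let $I=\int_0^\infty\sqrt{\log\mathcal C(t)}\,dt$, where $\mathcal C(t)$ is its covering number in operator norm. For a standard Gaussian vector $\xi$,
\begin{equation}\label{chaos}
\sup_{M\in\mathcal M}\big|\|M\xi\|^2-\EE\|M\xi\|^2\big|\lesssim I(I+d_F)\log N
\end{equation}
with probability at least $1-N^{-30}$.

Apply this to the maps $\sqrt NT\mapsto F_{12}$ with $Q_1(f)+Q_2(f)\le1$. By Eq.~\eqref{sylv}, $d_F\le\delta^{-C}$, and the operator norm of such a map is at most $\delta^{-C}n^{-1/2}(\|F_1\|+\|F_2\|)$. The dual Sudakov inequality~\cite{pt} says that a Euclidean unit ball can be covered by $\exp(CW^2/t^2)$ balls of radius $t$ in any norm whose Gaussian mean is $W$. We use it for $t\ge1/N$ and the volume bound for smaller $t$. This gives $I\lesssim\delta^{-C}n^{-1/2}[W(J_1)+W(J_2)]\log N$. By $A_j$, the right-hand side of Eq.~\eqref{chaos} is at most $\delta^{-C}n_0^{-1/2}\le\delta^2$. Therefore
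\begin{equation}\label{conc}
Q_J(f)\ge(1-\delta^2)\,\EE_TQ_J(f)\qquad\text{for all }f .
\end{equation}

Inequalities between positive forms are preserved by tensor products. Moreover, taking divided differences of $f[\{i,k\}]$ over $i\in S_1$ and $k\in S_2$ produces $f[S_1\cup S_2]$. Hence Eqs.~\eqref{merge} and \eqref{conc} carry an inequality of the type $B_j$ from the two halves to the whole box, with the parameter $\theta$ multiplied by $1-\delta^2$. For boxes of size $n_j$ the inequality holds with parameter one, by Schur's inequality. There are $O(\log N)$ generations, so $B_j$ follows.

\emph{Step 3: $A_1$ holds, and $B_{j-1}$ implies $A_j$.} In this step $P_i$ denotes a spectral projector of $X_J$. We shall find numbers $D_i>0$ and a subspace of codimension $O(n/(\delta^2n_0))$, on which $f_i=0$ for bad $i$, such that
\begin{equation}\label{diag}
Q_J(f)\ge\frac14\sum_iD_i|f_i|^2\ \text{ on the subspace},\qquad \|P_i\|^2\le n^{0.4}D_i\ \text{ for good }i .
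\end{equation}

The norm $\|P_i\|^2$ has the law of $\prod_{k\in J\setminus\{i\}}(1+u_{ik}|g_k|^2)$ with independent standard complex Gaussians $g_k$~\cite{bd}. The $t$-th moment of a factor is at most $(1+u)^{t^2}$, and also at most $(1-tu)^{-1}$ when $tu<1$. Use the first bound for near $k$ and the second for the others. Markov's inequality with $t=\lceil\epsilon_0^{-1/2}\rceil$ gives, for good $i$,
\begin{equation}\label{Pi}
\log\|P_i\|^2\le\sum_{k\in J:\ u_{ik}\le1/n_0}u_{ik}+C\sqrt{\epsilon_0}\log N .
\end{equation}
For one color, Eq.~\eqref{diag} now holds with $D_i=1$, by (E2) and (E3).

For $j\ge2$, let $J'$ be obtained from $J$ by omitting one color. The form on the right-hand side of $B_{j-1}$ for $J'$ has diagonal entries
\begin{equation}
D_i=\theta\prod_{\text{boxes }B\not\ni\lambda_i}\Big(1+\theta\sum_{k\in J'\cap B}u_{ik}\Big),
\end{equation}
where the boxes have size $n_{j-1}$. Its off-diagonal entries vanish within a box. For $i,k$ in different boxes they are at most $u_{ik}\sqrt{D_iD_k}$ in modulus, by Eq.~\eqref{dd} and the Cauchy--Schwarz inequality in the sum over $S\setminus\{i,k\}$. The deleted corridors and (E1) give $\sum u_{ik}^2\lesssim n/(\delta^2n_{j-1})$ for these pairs. So the matrix normalized by its diagonal has at most $O(n/(\delta^2n_{j-1}))$ eigenvalues below $1/2$. Two choices of $J'$ cover $J$. Averaging the two bounds and using (E2) proves the first part of Eq.~\eqref{diag}.

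In the product for $D_i$ keep only the terms with $u_{ik}\le1/(4n_{j-1})$. The squares of the remaining box sums add up to $O(1)$. Hence $\log D_i$ is at least the sum of these $u_{ik}$ minus $O(1)$. Comparing with Eq.~\eqref{Pi} and using (E3), we find
\[
\log(\|P_i\|^2/D_i)\le\tfrac13\log n+\log n_{j-1}+C\sqrt{\epsilon_0}\log N\le0.4\log n .
\]
This completes the proof of Eq.~\eqref{diag}.

Let $\hat R_i$ be the unit right eigenvectors. The $2\times2$ triangular form shows that $|\langle\hat R_i|\hat R_k\rangle|^2\le\min(1,u_{ik}\log^2N)$. By (E1), the matrix $\sum_i|\hat R_i\rangle\langle\hat R_i|$ therefore has Hilbert--Schmidt norm at most $n^{1/2}\log^CN$. The same holds for left eigenvectors.

Split $\Gamma$ into its components in the subspace of Eq.~\eqref{diag} and in the orthogonal complement. The second component contributes at most the square root of the codimension to $W(J)$. The covariance of the first is dominated by that of $\sum_{i\text{ good}}g_iY_i$, where $Y_i=2D_i^{-1/2}P_i$. For Gaussian matrix series one has~\cite{tr}
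\[
\Big(\EE\Big\|\sum g_iY_i\Big\|\Big)^2\lesssim\log N\,\max\Big(\Big\|\sum Y_iY_i^\dagger\Big\|,\Big\|\sum Y_i^\dagger Y_i\Big\|\Big).
\]
The right-hand side is at most $n^{0.9}\log^CN$, which proves $A_j$.

\emph{Step 4: averaging over the shift.} By Fubini's theorem, with probability tending to one, $B_3$ holds for the largest box for all but a fraction $1/N$ of the shifts $\zeta$. A given eigenvalue is deleted for a fraction $O(\delta\log N)$ of them. Boxes of size $n_3$ have diameter less than $r$. When $B_3$ is averaged over $\zeta$, an $r$-separated set $S$ therefore receives a weight at least $\theta^{|S|}(1-C|S|\delta\log N-1/N)_+\ge\vartheta(S)$. This proves Proposition~\ref{quenched}. \qed

\section{Large $N$ limit}

Fix $\epsilon$ and put $\rho_0=N^{-1/2+2\epsilon}$. Until the end of Sec.~\ref{sec:low} we work on the event where (E1) and Eq.~\eqref{lower} hold, and all arguments are deterministic. We extend $f$ to the disk by $f=f_i$ on $C_i$. This embeds $L^2(\mu_N)$ isometrically in $L^2(\mu)$.

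The continuum version of $K_N$ is the reciprocal of the exponential transform of the disk~\cite{gp},
\begin{equation}\label{K}
K(z,w)=\exp\int\frac{d\mu(\zeta)}{(z-\zeta)(\bar w-\bar\zeta)}
=\frac1{1-G(z)\overline{G(w)}}+\frac{h(z)h(w)}{(1-\bar zw)|z-w|^2}.
\end{equation}
Here $G(z)=\bar z$ inside the disk and $G(z)=1/z$ outside. One checks the formula by applying $\db_z$ to the logarithm and matching on the unit circle. For $z,w\in\DD$ it reduces to $(1-z\bar w)/|z-w|^2$, the kernel found in Ref.~\cite{mc}.

We regularize this kernel at a scale $\rho\in[\rho_0,1]$. Let $\sigma$ be a smooth radial probability density with respect to $dA$, supported in $1/2\le|z|\le1$. Let $\sigma_\rho$ be its rescaling by $\rho$, and let $\chi(t)$ be its mass in $|z|\le t$. For $|w|\le1+2\rho$ define
\begin{equation}
\beta_{w,\rho}(\zeta)=\frac{\chi(|w-\zeta|/\rho)}{\bar w-\bar\zeta},\qquad
H_{w,\rho}(z)=\exp\int\frac{\beta_{w,\rho}(\zeta)}{z-\zeta}\,d\mu(\zeta),\qquad
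\Omega_\rho(z,w)=\frac{h(w)+|z-w|+\rho}{(|z-w|+\rho)^2}.
\end{equation}
We often omit the subscripts. Note that $\db H=\beta H$ in $\DD$, that $H$ is holomorphic outside, and that $H(\infty)=1$.

A circle of radius $t$ about $w$ lies in $\DD$ if $t<h(w)/2$. For larger $t\ge\rho$, a fraction $\frac12+O(t+(h(w)+\rho)/t)$ of it does. Integrating over $t$ gives
\begin{equation}\label{logint}
\int_{|\zeta-w|>s}\frac{d\mu(\zeta)}{|\zeta-w|^2}=\log\frac{h(w)+s}{s^2}+O(1),\qquad \rho\le s\lesssim1 .
\end{equation}
In $\int|\beta(\zeta)|\,|z-\zeta|^{-1}d\mu$, the region $|\zeta-w|\le2(|z-w|+\rho)$ contributes $O(1)$. Hence, for bounded $z$,
\begin{equation}\label{Hbound}
|H(z)|\le\exp\int\frac{|\beta(\zeta)|}{|z-\zeta|}\,d\mu(\zeta)\lesssim\Omega(z,w),\qquad H(w)\asymp\Omega(w,w).
\end{equation}

\begin{lemma}\label{riemann}
For $z\in C_i$,
\begin{equation}\label{Hi}
\sum_{S\not\ni i}\vartheta(S\cup\{i\})\prod_{k\in S}\frac{\beta(\lambda_k)}{N(\lambda_i-\lambda_k)}=H(z)+O\big(N^{-c}\Omega(z,w)\big).
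\end{equation}
If $w=\lambda_j$ and $|\lambda_i-\lambda_j|\ge\rho/2$, the same holds with the weight $\vartheta(S\cup\{i,j\})$. If $\beta'=\beta_{w',\rho'}$ with $\rho'\ge\rho$, then
\begin{equation}\label{gram}
\prod_k\Big(1+\frac{\beta(\lambda_k)\overline{\beta'(\lambda_k)}}N\Big)=\exp\int\beta\bar\beta'\,d\mu+O\big(N^{-c}\Omega_\rho(w',w)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_k$ be the factor in Eq.~\eqref{Hi} if $|\lambda_i-\lambda_k|\ge r$, and zero otherwise. By (E1), the sums $\sum x_k$ and $\sum|x_k|$ differ from the corresponding integrals over the whole disk by $O((r+\Delta\log N)/\rho)$. Also $\sum|x_k|^2\lesssim\log N/(N\rho^2)$. Thus $\prod(1+x_k)=H(z)(1+O(N^{-c}))$ and $\prod(1+|x_k|)\lesssim\Omega$. Inserting $\vartheta$ changes the sum by at most
\[
\Big[N^{-\gamma}\Big(2+\sum_k|x_k|\Big)+\sum_{|\lambda_k-\lambda_l|<r}|x_kx_l|\Big]\prod_k(1+|x_k|)\lesssim\Big(N^{-\gamma}+\frac r\rho\Big)\Omega\log N .
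\]
Here we used $|x_l|\lesssim1/(Nr\rho)$. When $w=\lambda_j$, separation from $\lambda_j$ is automatic, because $\beta$ vanishes within distance $\rho/2$ of $w$. Equation~\eqref{gram} follows from the same comparison of sums with integrals.
\end{proof}

\section{A bound on local oscillations}

Let $m_s(w)$ and $\osc_s(w)$ be the mean and the standard deviation of $f$ on $\{z\in\DD:|z-w|<4s\}$. Comparing consecutive scales shows that the mean of $|f-m_\rho(w)|$ on this set is at most
\begin{equation}\label{chain}
C\sum_{\rho\le s'\le s}\osc_{s'}(w).
\end{equation}
Here and below, sums over scales run over the numbers $2^j\rho\le1$. Put
\begin{equation}
\mathcal E_s(f)=\int\frac{h+s}{s^2}\,\osc_s^2\,d\mu .
\end{equation}

\begin{lemma}\label{poincare}
Uniformly in $f$ and $s\ge\rho_0$, we have $\mathcal E_s(f)\le N^{o(1)}Q(f)$.
\end{lemma}

\begin{proof}
Fix $\rho\in[\rho_0,1]$ and write $D(z)=\Omega_\rho(z,z)$. Consider the functionals
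\[
a_j(f)=\sum_{S\ni j}\vartheta(S)N^{1-|S|}f[S]\prod_{k\in S\setminus\{j\}}\beta_{\lambda_j,\rho}(\lambda_k).
\]
By the Cauchy--Schwarz inequality, $|a_j|^2$ is at most $\sum_{S\ni j}\vartheta(S)N^{1-|S|}|f[S]|^2/|S|$ times
\[
\sum_{S'}(|S'|+1)\prod_{k\in S'}\frac{|\beta(\lambda_k)|^2}N\lesssim D(\lambda_j)\log N .
\]
Summing over $j$ and using Eq.~\eqref{lower}, we get
\begin{equation}\label{aj}
\frac1N\sum_j\frac{|a_j(f)|^2}{D(\lambda_j)}\lesssim Q(f)\log N .
\end{equation}

For $|S|\ge2$, $f[S]$ is the divided difference over $S\setminus\{j\}$ of the function $(f_j-f_i)/(\lambda_j-\lambda_i)$. Lemma~\ref{riemann} therefore gives, with $w=\lambda_j$,
\[
a_j(f)=\vartheta(\{j\})f_j+\int(f_j-f(\zeta))\left[\frac{\db H(\zeta)}{w-\zeta}+O\Big(\frac{N^{-c}\,\Omega(\zeta,w)}{(|\zeta-w|+\rho)^2}\Big)\right]d\mu(\zeta).
\]
By the Cauchy--Pompeiu formula, $1+\int\db H(\zeta)(w-\zeta)^{-1}d\mu=H(w)$.

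Now fix $z\in\DD$, put $m=m_\rho(z)$, and define
\[
\Phi(w)=\frac1{H_{w,\rho}(w)}\int(f-m)\frac{\db H_{w,\rho}(\zeta)}{w-\zeta}\,d\mu(\zeta),\qquad
R(z)=\frac1{D(z)}\int\frac{|f-m|\,\Omega(\zeta,z)}{(|\zeta-z|+\rho)^2}\,d\mu(\zeta).
\]
For $|\lambda_j-z|\le5\rho$ the preceding formulas and Eq.~\eqref{Hbound} yield
\begin{equation}\label{fj}
f_j-m=\Phi(\lambda_j)+O\Big(\frac{|a_j(f)|+|m|}{D(z)}+N^{-c}R(z)\Big).
\end{equation}
Since $|\nabla_w\log H_{w,\rho}(\zeta)|\lesssim1/\rho$, and likewise for $\log H_{w,\rho}(w)$, we have $|\nabla\Phi|\lesssim R(z)/\rho$ in this neighborhood. Equation~\eqref{chain} gives $R\lesssim D^{-1}\sum_{s\ge\rho}(h+s)s^{-2}\osc_s$. As $(h+s)/s^2\le D$, it follows that $\int DR^2d\mu\lesssim\log^2N\sup_{s\ge\rho}\mathcal E_s$.

Take $0<\eta<c$ and $\max(\rho_0,N^{-\eta}\rho)\le s\le\rho$. By Eq.~\eqref{fj}, $\osc_s(z)$ is bounded by a constant times the sum of $(s/\rho)R(z)$ and the local root mean square of $(|a_j|+|m|)/D$. We integrate, using Eq.~\eqref{aj} and $\int|m_\rho|^2d\mu\lesssim\|f\|^2\le Q(f)$. The result is
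\[
\mathcal E_s\lesssim\log^2N\,\sup_{s'\ge\rho}\mathcal E_{s'}+N^{2\eta}Q(f)\log N .
\]
For $s\ge1$ we have $\mathcal E_s\lesssim\|f\|^2$. At most $1/\eta$ iterations reach $\rho_0$ and give $\mathcal E_s\le N^{3\eta}Q(f)$ for large $N$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

Define a smoothed version of $f$ on $\DD$ by $\phi=(\sigma_{\rho_0}*f\mu)/(\sigma_{\rho_0}*\mu)$. Lemma~\ref{poincare} at the scales $\rho_0$ and $2\rho_0$ gives
\begin{equation}\label{phi}
\int h|\nabla\phi|^2d\mu+\rho_0^{-2}\int(h+\rho_0)|f-\phi|^2d\mu\le N^{o(1)}Q(f).
\end{equation}

\section{Lower bounds}\label{sec:low}

Lemma~\ref{poincare} loses a factor $N^{o(1)}$. This loss is absorbed by the factors $N^{-c}$ in Lemma~\ref{riemann}, so we can now recover sharp constants. Fix $b<1/2$ and $\epsilon\le(1/2-b)/10$. Write $f_{pq}=\int f\bar Z_{pq}\,d\mu$.

\begin{proposition}\label{low}
For large $N$ and all $f$,
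\begin{gather}
E_{pq}|f_{pq}|^2\le(1+C_b\epsilon)Q(f)\qquad\text{if }M_{pq}\le N^b,\label{low1}\\
\sum_{M_{pq}\le N^b}E_{pq}|f_{pq}|^2\lesssim Q(f),\qquad
\sum_{M_{pq}>N^b}|f_{pq}|^2\le N^{-b+o(1)}Q(f).\label{low2}
\end{gather}
\end{proposition}

\begin{proof}
Normalize $Q(f)=1$ and put $\rho=N^{-1/2+3\epsilon}$. For $\rho\le\rho'\le1$ define
\[
b_{w,\rho'}(f)=\sum_{S\neq\emptyset}\vartheta(S)N^{-|S|}f[S]\prod_{k\in S}\beta_{w,\rho'}(\lambda_k).
\]
By Eq.~\eqref{lower}, this is the scalar product of a vector of norm at most one with a test vector. The Gram kernel of the test vectors is the left-hand side of Eq.~\eqref{gram}. Thus, for any measure $\nu$, the integral $\int|b_w|^2d\nu$ is at most the norm of the Gram operator on $L^2(\nu)$. The same applies to differences of such functionals.

We use two kinds of measures: normalized arc length on $|w|=1+2\rho$, and measures bounded by $C\,dA/(h+\rho)$ on $|w|\le1+2\rho$. Both give a ball of radius $s\ge\rho$ about $z$ a mass $\lesssim s^2\log N/(h(z)+s)$. By the Schur test,
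\begin{equation}\label{schur}
\text{the kernel }\Omega_\rho\text{ has norm }O(\log^2N)\text{ on }L^2(\nu).
\end{equation}
So the error in Eq.~\eqref{gram} is negligible. We also claim that
\begin{equation}\label{bw}
b_{w,\rho'}(f)=\int f\,\db H_{w,\rho'}\,d\mu+O(N^{-c})\qquad\text{in }L^2(\nu).
\end{equation}
For the constant function one, only singletons $S$ contribute, and both sides equal $\int\beta\,d\mu+O(N^{-c})$. To $f-m_{\rho'}(w)$ we apply Eqs.~\eqref{dd}, \eqref{Hi} and \eqref{chain}. Since $|m_{\rho'}|\lesssim\|f\|+\sum_s\osc_s$, the total error at $w$ is at most
\[
N^{-c}\Big(\|f\|+\sum_{s\ge\rho'}\frac{h(w)+s}{s}\osc_s(w)\Big).
\]
Now $\osc_s(w)\lesssim\osc_{2s}(z)$ for $z\in\DD$ with $|z-w|<4s$. Averaging over such $z$ and using the bound on $\nu$ shows that each summand has squared $L^2(\nu)$ norm $\lesssim\mathcal E_{2s}\log N$. Lemma~\ref{poincare} proves Eq.~\eqref{bw}.

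\emph{Holomorphic modes.} For $|w|=1+2\rho$, Eq.~\eqref{K} gives $H_{w,\rho}(z)=(1-\bar z/\bar w)^{-1}$ in $\DD$. The integral in Eq.~\eqref{bw} is then $\sum_p\sqrt{p+1}\,f_{p0}\bar w^{-p-1}$. The limiting Gram kernel $\sum_{k\ge0}(w'\bar w)^{-k}$ has norm one on the circle. Since $\rho N^b\to0$, Parseval's identity gives
\begin{equation}\label{holo}
\sum_{p+1\le N^b}(p+1)|f_{p0}|^2\le1+o(1).
\end{equation}

\emph{A local inequality.} Let $\rho'\ge N^\epsilon\rho$ and $L=\log(\rho'^2/\rho^2)$. Take $d\nu=dA/h$ on $U=\{h\ge N^\epsilon\rho'\}$. The function $\beta_{w,\rho}$ is the average of $1/(\bar w'-\bar\zeta)$ over $w'$ with density $\sigma_\rho(w'-w)$. Averaging the logarithm of Eq.~\eqref{K} gives, for $w\in U$ and $z\in\DD$,
\[
H_{w,\rho}(z)=(1-z\bar w)\kappa_\rho(z-w),\qquad\kappa_\rho=\exp(-\sigma_\rho*\log|\cdot|^2).
\]
The difference $\kappa=\kappa_\rho-\kappa_{\rho'}$ is non-negative by subharmonicity and is supported in $|z|\le\rho'$. By scaling, $\int\kappa\,dA=L$ and $\int|\nabla\kappa|\,dA\lesssim1/\rho$.

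In the same way, the limiting Gram kernel of $b_{w,\rho}-b_{w,\rho'}$ is $(1-w'\bar w)(\kappa_{\rho\rho}-2\kappa_{\rho\rho'}+\kappa_{\rho'\rho'})(w-w')$, where two subscripts mean two convolutions. The second factor is supported in $|w-w'|\le2\rho'$ and has $L^1$ norm $L+O(1)$. Hence $\int|b_{w,\rho}-b_{w,\rho'}|^2d\nu\le(1+o(1))L$.

In Eq.~\eqref{bw} for this difference we may replace $f$ by $\phi$. By Eq.~\eqref{phi} and Young's inequality, the error is $N^{o(1)}\rho_0/\rho$. We then integrate by parts and use $1-z\bar w=\sqrt{h(z)h(w)}\,(1+O(N^{-\epsilon}))$. With $v=\sqrt h\,\db\phi$, which has norm at most $N^{o(1)}$, this gives $\int_U|\kappa*v|^2dA\le(1+o(1))L$. For any $V\in H^1(\mathbb C)$ supported in $U$ we have $\|V-\kappa*V/L\|\le\rho'\|\nabla V\|$, so
\begin{equation}\label{local}
|\langle v,V\rangle|\le(1+o(1))L^{-1/2}\|V\|+N^{o(1)}\rho'\|\nabla V\| .
\end{equation}

\emph{The modes with $q\ge1$.} By Eq.~\eqref{L}, the functions $V_{pq}=\sqrt h\,\db Z_{pq}/\sqrt{(p+1)q}$ are orthonormal, and $\langle v,V_{pq}\rangle=\sqrt{(p+1)q}\,\phi_{pq}$. Put
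\[
[V]^2=\int\big(h|\nabla V|^2+|V|^2/h\big)d\mu,\qquad V^t=\chi(h/t)V .
\]
Then $[V^t]\lesssim[V]$, $\|\nabla V^t\|^2\lesssim[V]^2/t$ and $\|V-V^t\|^2\le t[V]^2$. If $[V]^2\lesssim N^b$, we apply Eq.~\eqref{local} to $V^t$ with $t=N^{-1/2+6\epsilon}$ and $\rho'=N^{-1/2+4\epsilon}$. This yields
\begin{equation}\label{uniform}
|\langle v,V\rangle|\lesssim\|V\|/\sqrt{\log N}+N^{-c}.
\end{equation}
By Appendix~\ref{appB}, every unit vector in the span of the $V_{pq}$ with $M_{pq}\le M$ has $[V]^2\lesssim M$. Hence $\sum_{M_{pq}\le N^b}(p+1)q|\phi_{pq}|^2\lesssim1/\log N$.

Equation~\eqref{phi} gives $\|f-\phi\|^2\le N^{o(1)}\rho_0\le N^{-b-7\epsilon}$, so $\phi_{pq}$ may be replaced by $f_{pq}$ throughout. Together with Eq.~\eqref{holo}, this proves the first bound in Eq.~\eqref{low2}. The second follows from Eq.~\eqref{phi}, because Eq.~\eqref{L} and its complex conjugate imply
\begin{equation}\label{high}
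M\sum_{M_{pq}>M}|\phi_{pq}|^2\le\int h|\nabla\phi|^2d\mu\qquad(M\ge1).
\end{equation}

Finally let $V=V_{pq}$. Put $h_{pq}=M_{pq}/(p+q+1)^2$, $t=N^{-\epsilon}h_{pq}$ and $\rho'=N^{-3\epsilon}/(p+q)$. By Eq.~\eqref{depth} of Appendix~\ref{appB}, $\|V-V^t\|\to0$. So Eq.~\eqref{uniform} bounds the contribution of $V-V^t$ by $o(1/\sqrt{\log N})$. The function $V^t$ is supported in $U$, and $\rho'\|\nabla V^t\|\lesssim N^{-2\epsilon}$. Equation~\eqref{local} therefore gives
\[
(p+1)q|f_{pq}|^2\le\frac{1+o(1)}{\log[N/(p+q)^2]-12\epsilon\log N}.
\]
Since $\log[N/(p+q)^2]\ge(1-2b)\log N$, this and Eq.~\eqref{holo} prove Eq.~\eqref{low1}.
\end{proof}

\section{Upper bounds}

For upper bounds the average is enough. We first control $K_N$ at short distances.

\begin{lemma}\label{sh}
For bounded $z,w$ and $t=|z-w|+N^{-1/2}$,
\begin{equation}\label{EK}
\EE|K_N(z,w)|\lesssim\frac{h(w)+t}{t^2}\Big(1+\log_+\frac1{\sqrt N|z-w|}\Big).
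\end{equation}
\end{lemma}

\begin{proof}
Let $x(\zeta)=1/(N|z-\zeta||w-\zeta|)$. The eigenvalues are determinantal~\cite{g}, so $\EE|K_N|\le\det(1+A)$. Here $A$ is the compression of multiplication by $x$ to the polynomials of degree less than $N$ in $L^2(e^{-N|\zeta|^2}d^2\zeta)$. Let $e$ be the normalized reproducing kernel at $z$. Fischer's inequality gives $\det(1+A)\le(1+\langle e,Ae\rangle)\exp\Tr(A|_{e^\perp})$.

The eigenvalue density is at most $N/\pi$. Hence $\langle e,Ae\rangle\le1+N\int_{x>1}x\,dA$, which accounts for the logarithmic factor. Elements of $e^\perp$ vanish at $z$, so the density of this subspace is also at most $(N/\pi)(1-e^{-N|\zeta-z|^2})$. The region $|\zeta-w|\le2t$ therefore contributes $O(1)$ to the trace. By the integration that led to Eq.~\eqref{logint}, and by Eq.~\eqref{dens}, the rest is at most $\log[(h(w)+t)/t^2]+O(1)$.
\end{proof}

\begin{proposition}\label{up}
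Let $\mathcal G$ be the event (E1), and fix $b<1/2$. Uniformly in $M_{pq}\le N^b$,
\begin{equation}
\EE[Q(Z_{pq})1_{\mathcal G}]\le(1+o(1))E_{pq}.
\end{equation}
\end{proposition}

\begin{proof}
First let $q=0$ and $k=p+1$. A homogeneous holomorphic polynomial $P$ of degree $k$ in the entries satisfies $\sum_{ij}\EE|\partial_{ij}P|^2=Nk\,\EE|P|^2$. With $P=\Tr X^k$, this identity and the determinantal variance formula give
\[
\EE Q(Z_{p0})=\EE|\Tr X^k|^2=\sum_{j=N-k}^{N-1}\frac{(j+k)!}{j!\,N^k}\le k\Big(1+\frac kN\Big)^k=(1+o(1))k .
\]

Now let $q\ge1$, $Z=Z_{pq}$, $M=M_{pq}$ and $\rho=N^{-1/2+3\epsilon}$, with $\epsilon\le(1/2-b)/10$. Cut $Z$ off smoothly between the radii $1+\rho$ and $1+2\rho$. On $\mathcal G$ this does not change its values at the eigenvalues. Let $g$ be the $\db$ derivative of the result. By Eqs.~\eqref{L} and \eqref{bern}, $\int(h+\rho)|g|^2dA\lesssim M$. We evaluate Eq.~\eqref{meanK}.

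By Lemma~\ref{sh}, the region $|z-w|<\rho$ contributes $O(\epsilon M\log N)$. For $|z-w|\ge\rho$, separate in $K_N$ the eigenvalues within distance $r$ of $z$ or $w$. On $\mathcal G$, the product over the others is $K+O(N^{-c}\Omega_\rho)$, as in Lemma~\ref{riemann}. The separated product differs from one by $O(r/\rho)$ in $L^1$, because the $j$-point correlation functions are at most $(N/\pi)^j$. By Eq.~\eqref{schur}, we may thus replace $K_N$ by $K$ with an error $o(M)$.

The first term of Eq.~\eqref{K} is $O(1/|z-w|)$. Restoring the region $|z-w|<\rho$ for this term costs $O(M)$. Its full integral is
\[
\sum_{k\ge0}\Big|\int gG^k\,dA\Big|^2=\sum_{k\ge1}k^2\Big|\int Z\bar z^{k-1}d\mu\Big|^2=0 .
\]

In the second term put $B(z,w)=h(z)h(w)/(1-\bar zw)$ and $s=1/(p+q)$. Write $|z|^{-2}1_{|z|\ge\rho}=\kappa_s+\kappa'$, so that $\int|\kappa'|\,dA=\log(s^2/\rho^2)+O(1)$. Since $|B|\le\sqrt{h(z)h(w)}$, the part $\kappa'$ contributes at most $(p+1)q\,[\log(s^2/\rho^2)+O(1)]$.

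In the part $\kappa_s$ we integrate by parts in both variables. The function $B$ vanishes on the boundary and satisfies $|\nabla B|\lesssim1$ and $|\nabla^2B|\lesssim1/|z-w|$. With $t=|z-w|+s$, the new kernel is therefore $\lesssim\sqrt{h(z)h(w)}\,t^{-4}+t^{-2}|z-w|^{-1}$. Its contribution is $\lesssim s^{-2}\int h|Z|^2d\mu+s^{-1}\lesssim M$, by Eq.~\eqref{depth}.

Altogether $\EE[Q(Z)1_{\mathcal G}]\le E_{pq}+O(\epsilon M\log N)$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Counting the levels}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{modes}]
Let $y=(Z_{pq}(\lambda_i))_i$, and let $y'$ be the orthogonal projection of $Z_{pq}\in L^2(\mu)$ on $L^2(\mu_N)$. On $\mathcal G$, both are within $O(\Delta N^b)=o(1)$ of $Z_{pq}$, by Eq.~\eqref{bern}. Consider the spectral measures of $O^T/E_{pq}$ in these two vectors, multiplied by $1_{\mathcal G}$ and averaged. They have the same limit points $\nu$, which are probability measures on $[0,\infty]$.

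Proposition~\ref{up} gives $\int x\,d\nu\le1$. Equation~\eqref{low1} is equivalent to $E_{pq}\langle y',(O^T)^{-1}y'\rangle\le1+C_b\epsilon$. For each small $\epsilon$ it holds with probability tending to one, so $\int x^{-1}d\nu\le1$. Since $x+1/x>2$ for $x\ne1$, we conclude that $\nu=\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weyl}]
Let $\omega\to\infty$ with $\log\omega/\log N\to a$, and fix $b\in(a,1/2)$. We first count the pairs with $M_{pq}\le N^b$ and $E_{pq}\le\omega$. The family $q=0$ gives $\lfloor\omega\rfloor$ of them.

For $q\ge1$, let $j$ be the smaller of $p+1$ and $q$, so that $j\lesssim\sqrt{\omega/\log N}$. The larger one runs from $j$ up to $(1+o(1))\omega/[j\log(Nj^2/\omega^2)]+O(1)$. Summing over $j=N^x$, we find that the total number of pairs is
\begin{equation}\label{count}
\omega\Big(1+2\int_0^{a/2}\frac{dx}{1-2a+2x}+o(1)\Big)=\omega\Big(1+\log\frac{1-a}{1-2a}+o(1)\Big).
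\end{equation}

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ on the eigenvectors of $O^T$ with eigenvalues at most $\omega$. Its rank is $\mathcal N(\omega)=\sum_{pq}\|\Pi Z_{pq}\|^2$. Fix a large $R$. By Eq.~\eqref{low2}, every unit vector in the range of $\Pi$ has all but $O(1/R)+o(1)$ of its squared norm on the modes with $M_{pq}\le N^b$ and $E_{pq}\le R\omega$. With probability tending to one, therefore,
\[
\mathcal N(\omega)=\big(1+O(1/R)\big)\sum_{M_{pq}\le N^b,\ E_{pq}\le R\omega}\|\Pi Z_{pq}\|^2 .
\]
This sum has $O(R\omega)$ terms. By Eq.~\eqref{count}, only $O(\eta\omega)$ of them have $|E_{pq}/\omega-1|\le\eta$. Theorem~\ref{modes} holds along every sequence $(p,q)$. Hence each remaining term differs from the indicator of $E_{pq}\le\omega$ by $o(1)$ in mean, uniformly. Letting $\eta\to0$ and $R\to\infty$ shows that $\mathcal N(\omega)/\omega\to1+\log\frac{1-a}{1-2a}$ in probability. Taking $\omega$ to be a constant multiple of $k$ proves the theorem.
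\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
Let $1\le\omega\le N$, and let $f$ be in the range of $\Pi$. Impose $\phi_{pq}=0$ for $M_{pq}\le\omega N^\epsilon$. By Eqs.~\eqref{phi} and \eqref{high}, $\|\phi\|=o(\|f\|)$. Put $t=\rho_0^2\omega N^\epsilon$. If $t>\rho_0$, impose also $f=0$ on the sets $C_i$ that meet $\{h\le t\}$. In either case Eq.~\eqref{phi} shows that $f-\phi$ has norm $o(\|f\|)$ on the support of $f$, so $f=0$. We imposed $O(\omega N^{5\epsilon})$ linear conditions. Hence $\mathcal N(\omega)\lesssim\omega N^{5\epsilon}$, which gives the lower bound.

For the upper bound, let $k\le2N^{1-\eta/2}$ be a power of two. Take $2k$ translates of a smooth bump of radius of order $k^{-1/2}$, with disjoint supports in $|z|<1/2$ and with $L^2(\mu)$ norm one. On $\mathcal G$ their $L^2(\mu_N)$ norms tend to one. By Eqs.~\eqref{meanK} and \eqref{EK}, each has $\EE Q\lesssim k\log N$. With probability tending to one, simultaneously for all these $k$, the compression of $O^T$ to their span has trace at most $k^2\log^3N$. Interlacing gives $\omega_k\le k\log^3N$. For $N^{1-\eta/2}\le k\le N/2$ we use $\omega_k\le2\Tr O/N$, Eq.~\eqref{trace} and Markov's inequality.
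\end{proof}

\section{Conclusions}

We have determined the low-lying spectrum of the overlap matrix of a complex Ginibre matrix. Holomorphic functions of the eigenvalues give the levels $1,2,3,\dots$. The other low modes are described by the operator $-\partial h\db$ with a logarithmic factor, in which the microscopic distance $N^{-1/2}$ is compared with the wavelength $1/(p+q)$ of the mode.

Several questions remain open. For $k\ge N^{1/2}$ we have found only the exponent of $\omega_k$. The Gaussian triangular form is essential to the proof, and we have not treated other entry distributions or the real and quaternionic ensembles. For products of $m$ Ginibre matrices it is natural to conjecture that $\mathcal L$ is replaced by $-\varrho^{-1}\partial\,o\,\db$, where $\varrho$ and $o$ are the limiting eigenvalue and overlap densities of Ref.~\cite{bsv}. We have not proved this.

\appendix

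\section{Proof of Lemma~\ref{points}}\label{appA}

The eigenvalue density is $N/\pi$ times the probability that a Poisson variable of mean $N|z|^2$ is less than $N$. Hence the normalized density $\varrho_N$ satisfies
\begin{equation}\label{dens}
|\pi\varrho_N(z)-1_{\DD}(z)|\le e^{-N(|z|-1)^2}.
\end{equation}
The number of eigenvalues in a set is a sum of independent Bernoulli variables, and the $j$-point correlation functions are at most $(N/\pi)^j$~\cite{hkpv}.

(E1) We use the dyadic transport scheme of Ref.~\cite{akt}. By Eq.~\eqref{dens}, all eigenvalues lie within $N^{-1/2}\log N$ of the disk. Move those outside radially onto the circle. Then map the disk to a square by a bi-Lipschitz map with constant Jacobian, and halve the square repeatedly in alternating directions. By Eq.~\eqref{dens} and Bernstein's inequality, the two measures of every rectangle of side $s\ge N^{-1/2}\log^2N$ differ by $O(sN^{-1/2}\log N)$.

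At each generation, spread the eigenvalue mass of each rectangle uniformly over it. A piecewise linear map in one coordinate takes each of these measures to the next, with displacement $O(N^{-1/2}\log N)$. There are $O(\log N)$ generations. Divide each smallest rectangle into equal parts, one for each of its eigenvalues, and pull these parts back to obtain the sets $C_i$.

(E2) Tile the plane by squares of side $\sqrt{n_0/N}$. For each square let $Y$ be the sum of $\prod_{k\text{ near }i}(1+u_{ik})^{1/2}$ over its eigenvalues $i$. Expand the products in the non-negative terms $\sqrt{1+u_{ik}}-1$ and use the bound on correlation functions. For $j$ squares at mutual distances greater than twice their side, this gives
\[
\EE\,Y_1\cdots Y_j\le\Big[n_0\exp\int_0^{n_0}\big(\sqrt{1+1/t}-1\big)dt\Big]^j\le(Cn_0^{3/2})^j .
\]
A square with a bad eigenvalue has $Y>n_0^5$. So all $j$ squares contain one with probability at most $n_0^{-3j}$. Among $m\gtrsim n_0^2$ such separated squares, the probability that at least $m/n_0$ do is at most $(e/n_0^2)^{m/n_0}$. The tiling splits into $16$ separated families, and each square contains $O(n_0)$ eigenvalues by (E1). A union bound finishes the proof.

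(E3) By (E1), the sum over all colors is at most $\log n+O(1)$. Choose the colors independently and uniformly. The terms are at most $1/n_0$, so by Bernstein's inequality each color gets one third of the sum up to $O(1)$. The failure probability is smaller than any power of $N$, and there are only $O(N^2)$ different sums. \qed

\section{Estimates for Zernike polynomials}\label{appB}

Let $\mathcal P_M$ be the span of the monomials $z^p\bar z^q$ with $M_{pq}\le M$. It is closed under differentiation. For $\alpha=0,1$, the operator $-h^{-\alpha}\partial h^{\alpha+1}\db$ is symmetric in $L^2(h^\alpha\mu)$. It maps $z^p\bar z^q$ to $(p+\alpha+1)q\,z^p\bar z^q-pq\,z^{p-1}\bar z^{q-1}$. This proves Eq.~\eqref{L} and the first of the inequalities
\begin{equation}\label{poly}
\int h^{\alpha+1}|\nabla y|^2d\mu\lesssim M\int h^\alpha|y|^2d\mu,\qquad
\int|y|^2d\mu\lesssim M\int h|y|^2d\mu\qquad(y\in\mathcal P_M).
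\end{equation}
For the second, integrate $|y|^2$ against the divergence of the vector field $hz$, which is $4h-2$. This gives $\int|y|^2d\mu\lesssim\int(h|y|^2+h^2|\nabla y|^2)d\mu$.

Equation~\eqref{poly} implies $[V]^2\lesssim M\|V\|^2$ for $V=\sqrt h\,y$. It also implies $\|\nabla y\|\lesssim M\|y\|$. Taylor's formula, and then the trace inequality on disks of radius at most $1+t$, give for $t\le1/M$
\begin{equation}\label{bern}
\|\nabla y\|\lesssim M\|y\|,\qquad
\Big\|\sup_{|\zeta|\le t}|y(\cdot+\zeta)-y|\Big\|\lesssim tM\|y\|,\qquad
\int_{1\le|z|\le1+t}|y|^2dA\lesssim tM\|y\|^2 .
\end{equation}

Finally, for $q\ge1$ and $h_{pq}=M_{pq}/(p+q+1)^2$,
\begin{equation}\label{depth}
\int h\big(|Z_{pq}|^2+|V_{pq}|^2\big)d\mu\lesssim h_{pq},\qquad
\int\log_+\frac{h_{pq}}h\,|V_{pq}|^2d\mu\lesssim1 .
\end{equation}
The first bound is trivial when $p+1$ and $q$ are comparable. Otherwise both functions have angular frequency of order $p+q$, and it follows from $\int h|\nabla Z_{pq}|^2d\mu+[V_{pq}]^2\lesssim M_{pq}$.

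For the second bound, note that $\db Z_{pq}$ is an orthogonal polynomial for the weight $h$. Put $j=\min(p,q-1)$ and $l=|p-q+1|$. Under $|V_{pq}|^2\mu$, the variable $h$ has density proportional to $\pi_j(h)^2h^\alpha(1-h)^l$ with $\alpha=1$. Here $\pi_j$ is the monic Jacobi polynomial on $[0,1]$, whose squared norm is
\[
\frac{j!\,\Gamma(j+\alpha+1)\Gamma(j+l+1)\Gamma(j+\alpha+l+1)}{\Gamma(2j+\alpha+l+1)\Gamma(2j+\alpha+l+2)} .
\]
Since $\partial_\alpha\pi_j$ is orthogonal to $\pi_j$, the mean of $\log h$ is the logarithmic derivative of this expression in $\alpha$. It equals $\log h_{pq}+O(1)$. The mean of $\log_+(h/h_{pq})$ is bounded by the first estimate in Eq.~\eqref{depth}, and the second estimate follows.

\end{document}
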